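# Matching the SDR Fair Subspace Without Finding It

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can be made independent of protected attributes by finding their sufficient dimension reduction (SDR) subspace and training on its complement. We show that a comparable result can be reached without finding the subspace. We assume standardized sub-Gaussian features in $\mathbb R^p$ whose projection on the complement is independent of the attributes and of the remaining features. Fairness is statistical parity at all thresholds, over a class of subgroups of bounded VC dimension.

If that projection is Gaussian and the SDR subspace has dimension at most $m$, the model returned by *any* black-box learner can be made $\varepsilon$-fair with $\tilde O(m)$ calls to the learner and $\tilde O(m^4p/(\varepsilon^2\eta^3))$ further samples. The randomized representation we use is, for every task, at least as informative as the true complement observed with noise of variance $\eta$. Nothing is assumed about the link between features and attributes. For linear scores with added noise, $O(p/\varepsilon^2)$ samples suffice whatever $m$ is, and this is optimal. Without Gaussianity, $p\,\varepsilon^{-O(1/\eta)}$ samples suffice for such scores, at an additional loss $\eta$ in correlation. In contrast, no polynomial statistical query algorithm can in general recover the SDR subspace or compete with the best fair linear score.

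## 1 Introduction

Tan, Yeom, Fredrikson and Talwalkar (2020) proposed a geometric recipe for fair learning. One finds a subspace $B$ that carries all the information in the features $X$ about the protected attributes $S$, and trains on the complement $F$. For Gaussian features, every model built on $F$ is independent of $S$. The recipe handles regression, continuous attributes and several attributes at once, and it does not require a model of how $S$ depends on $X$.

Its weak point is the first step. Sliced inverse regression (Li, 1991), which they use, can miss $B$ entirely. If $S=\operatorname{sign}(X_1X_2)$, it sees nothing, although the score $X_1+X_2$ depends on $S$. Better estimators do not remove the difficulty. For every $k$ there are links for which statistical query and low-degree algorithms need about $p^{k/2}$ samples (Damian et al., 2024, 2025). A fairness guarantee that rests on estimating $B$ must therefore restrict the link, or accept this cost.

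We show that the recipe's outcome can be matched at a cost linear in $p$, for every link. The key fact is that **an unfair model reveals a direction of $B$**. From black-box access to any model whose output depends on $S$, we construct a matrix with columns in $B$ whose trace measures the model's unfairness. We suppress the revealed direction and retrain. After $\tilde O(\dim B)$ rounds, the trained model must be fair. Parts of $B$ may remain hidden forever, but those parts do not make this model unfair.

This gives a model-aware representation for arbitrary model classes, a direction left open by Tan et al. Our results assume standardized sub-Gaussian features and an independent complement $F$.

- If the features are Gaussian along $F$, any learner can be made fair while retaining the information in $F$ up to a small noise (Theorem 1).
- In the same setting, the sample complexity for randomized linear scores is $\Theta(p/\varepsilon^2)$ (Theorems 2 and 4). Gaussianity can be dropped at a higher cost in $\varepsilon$ (Theorem 3).
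- In the statistical query model, finding $B$ is intractable, and so is replacing our benchmark by the best fair linear score (Theorem 5).

**Outline.** Section 2 defines the benchmark and states the key identity. Section 3 gives the algorithms, Section 4 applies them to kernel models, and Section 5 states the lower bounds. All proofs are in the appendix.

**Additional Related Work.** Shi et al. (2025) also obtain fairness from estimated SDR subspaces, using exhaustive inverse regression. Iterative nullspace projection (Ravfogel et al., 2020) and LEACE (Belrose et al., 2023) remove linear predictability of $S$, which is weaker than independence. Reduction methods (Agarwal et al., 2018; Kearns et al., 2018) compete with the best fair predictor in a class, but require an oracle for cost-sensitive classification. We borrow their loop of auditing and updating. Our learner only has to solve its original, unconstrained task.

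The closest algorithmic work concerns multi-index models. Diakonikolas et al. (2025) grow a subspace from conditional moments, and Diakonikolas, Kane and Ma (2026) treat log-concave features. Diakonikolas et al. (2024) use queries to the labeling function. These methods aim to *predict* the label, whose role is played here by $S$, and their complexity depends on the class of links. We only need to become independent of it.

Several tools are classical. That Gaussian integration by parts produces vectors in a hidden subspace underlies principal Hessian directions (Li, 1992) and non-Gaussian component analysis (Blanchard et al., 2006). Theorem 2 uses the vector of Blanchard et al., with a test function from Stein's method. Derivatives of characteristic functions are used similarly in independent component analysis (Yeredor, 2000). Theorem 5 follows the hidden-direction method of Diakonikolas, Kane and Stewart (2017). Our contribution is to turn a fairness violation into such a vector, with a guarantee of progress that does not depend on the link.

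## 2 Using Unfair Models to Locate SDR Directions

Let $X\in\mathbb R^p$ be the features, $S\in\mathcal S$ the protected attributes and $Y$ the response. Throughout, $\mathbb EX=0$, $\operatorname{Cov}X=I$, and $\|u^\top X\|_{\psi_2}\le K$ for unit vectors $u$. The letter $C$ denotes constants depending only on $K$. We write $\Pi$ for orthogonal projections and $\xi,\xi'$ for independent standard Gaussian noise. The parameters $\varepsilon,\eta,\delta$ lie in $(0,1/2)$.

Fix a class $\mathcal G$ of subgroups $G\subseteq\mathcal S$, containing $\mathcal S$ and of VC dimension $\nu$. A real score $Z$ is **$\varepsilon$-fair** if

$$\Delta(Z):=\sup_{G\in\mathcal G,\ t\in\mathbb R}\big|\,\mathbb P(S\in G,\ Z\le t)-\mathbb P(S\in G)\,\mathbb P(Z\le t)\,\big|\le\varepsilon .$$

For $\mathcal S=\mathbb R^k$ and the class of orthants, $\Delta(Z)=0$ means $Z\perp\!\!\!\perp S$.

We count real arithmetic operations, evaluations of standard functions and evaluations of models. Our algorithms scan the subsets that $\mathcal G$ cuts out of a sample. We assume these can be listed in polynomial time, as holds for an explicit list of groups or for orthants in fixed dimension.

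### 2.1 The SDR Oracle

**Assumption 1.** There is a subspace $B$, with $F=B^\perp$, such that $\Pi_FX$ is independent of $(S,\Pi_BX)$.

**Assumption 2.** The vector $\Pi_FX$ is Gaussian.

For Gaussian $X$, Assumption 1 is exactly the SDR condition $S\perp\!\!\!\perp X\mid\Pi_BX$. Both assumptions also hold, after standardization, for inverse regression models $X=\mu(S)+\text{Gaussian noise}$. We impose nothing on the conditional law of $S$ given $\Pi_BX$.

The *oracle* knows $B$ and trains on $\Pi_FX$. We use representations of the form

$$X_A=A^{1/2}X+(I-A)^{1/2}\xi,\qquad 0\preceq A\preceq I .$$

The oracle with noise level $\eta$ is $X^\star=X_{(1-\eta)\Pi_F}$.

### 2.2 Unfairness as a Trace

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $0\prec A\preceq(1-\eta/2)I$. Let $g:\mathcal S\to[-1,1]$ and $h:\mathbb R^p\to[0,1]$ be measurable. Draw $\lambda$ uniformly from $[0,1]$, independently of everything else, and put $Q=(I-\lambda^2A)^{-1/2}$. Define*

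$$M=g(S)\,h\big(\lambda A^{1/2}X+Q^{-1}\xi\big)\,\big[X\xi^\top-\lambda A^{1/2}Q(\xi\xi^\top-I)\big]Q\tag{1}$$

*and $V=\mathbb EM$. Then:*

1. *Every column of $V$ lies in $B$.*
2. *$\operatorname{tr}(A^{1/2}V)=\mathbb E[g(S)h(X_A)]-\mathbb Eg(S)\,\mathbb Eh(\xi)$.*
3. *$\|a^\top Mb\|_{\psi_1}\le C/\eta$ for all unit vectors $a,b$.*

Take $g$ to be a centered subgroup indicator and $h$ a thresholded model. The trace is then the model's parity violation. Since $V$ has rank at most $\dim B$, a large trace forces a large singular value, and the corresponding direction can be estimated from a number of samples linear in $p$. The model need not be smooth or simple.

## 3 Computing the Representation

### 3.1 Arbitrary Learners

A *learner* receives $A$ and returns a measurable model $f:\mathbb R^p\to\mathbb R$, to be applied to $X_A$. It may be randomized, remember earlier calls and use its own training data. It may even try to be unfair.

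Given $m\ge\max(1,\dim B)$, set

$$\tau=\frac{16m^2}{\varepsilon^2},\qquad T=\Big\lceil Cm\log\frac m{\varepsilon\eta}\Big\rceil,\qquad \gamma^2=\frac{\eta}{2\tau T}.$$

**Algorithm 1.** Start from $A=(1-\eta/2)I$, and repeat at most $T$ times.

1. Call the learner on $A$ to obtain $f$.
2. On $C(\nu+1+\log(T/\delta))/\varepsilon^2$ fresh samples, compute the empirical value of $\Delta(f(X_A))$. If it is at most $3\varepsilon/4$, return $(A,f)$.
3. Otherwise let $(G,t)$ attain that value, and let $q$ be the empirical frequency of $G$. Put $g=1_G-q$ and $h=1\{f\le t\}$.
4. Average (1) over $C(p+\log(T/\delta))/(\eta\gamma)^2$ fresh samples to obtain $\hat V$.
5. Choose a unit vector $a$ maximizing $|A^{1/2}\hat Va|$. Put $b=\hat Va$ and replace $A^{-1}$ by $A^{-1}+\tau bb^\top$.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\dim B\le m$. For every learner, with probability at least $1-\delta$, Algorithm 1 returns a pair $(A,f)$ with these properties.*

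1. *The score $f(X_A)$ is $\varepsilon$-fair.*
2. *There is a matrix $L$ with $\|L\|\le1$ such that, conditionally on $(X,S,Y)$, the vector $LX_A+(I-LL^\top)^{1/2}\xi'$ has the same law as $X^\star$.*

*The algorithm calls the learner at most $T$ times, otherwise runs in polynomial time, and uses*

$$\tilde O\Big(\frac{m^4p}{\varepsilon^2\eta^3}+\frac{m\nu}{\varepsilon^2}\Big)$$

*samples of $(X,S)$. Here $\tilde O$ hides $K$ and logarithmic factors in $m,1/\varepsilon,1/\eta,1/\delta$.*

By the second property, every decision rule available to the noisy oracle is also available on $X_A$, for every response and every loss. The choice $m=p$ is always valid, so the algorithm is polynomial even without a bound on $\dim B$.

### 3.2 Linear Scores

For linear scores we can remove the dependence on $m$ and obtain the optimal rate. Let $Y$ be centered, with unit variance and $\|Y\|_{\psi_2}\le K$. Put $\beta=\mathbb E[YX]$ and

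$$Z_w=w^\top X+\sqrt{1-|w|^2}\,\xi,\qquad |w|\le1 .$$

Then $\operatorname{Corr}(Y,Z_w)=\beta^\top w$. The best linear score of the noiseless oracle has correlation $\rho^\star=|\Pi_F\beta|$.

**Theorem 2.** *Under Assumptions 1 and 2, a polynomial-time algorithm uses*

$$n=\big\lceil C\,(p+\nu+\log(1/\delta))/\varepsilon^2\big\rceil$$

*samples of $(X,S,Y)$ and, with probability at least $1-\delta$, returns $w$ such that $Z_w$ is $\varepsilon$-fair and $\operatorname{Corr}(Y,Z_w)\ge\rho^\star-\varepsilon$. It needs no information about $B$.*

Thus both errors decay as $\sqrt{p/n}$ for fixed $\nu$, uniformly over all links and all dimensions of $B$. The next result drops Gaussianity.

**Theorem 3.** *Under Assumption 1 alone, an algorithm uses*

$$n=\big\lceil(p+\nu+\log(1/\delta))\,\varepsilon^{-C/\eta}\big\rceil$$

*samples and time polynomial in $n$. With probability at least $1-\delta$, it returns $w$ such that $Z_w$ is $\varepsilon$-fair and $\operatorname{Corr}(Y,Z_w)\ge\rho^\star-\varepsilon-\eta$.*

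## 4 Application to Kernel Models

For $\|L\|\le1$, let $\Gamma_Lf(x)=\mathbb Ef(Lx+(I-LL^\top)^{1/2}\xi)$. Call a model class $\mathcal H$ *stable* if it is preserved by every $\Gamma_L$.

Lipschitz balls are stable. So are the balls of the reproducing kernel Hilbert space of any kernel

$$\kappa(x,x')=\sum_{j\ge0}a_j\sum_{|\alpha|=j}\mathrm{He}_\alpha(x)\,\mathrm{He}_\alpha(x'),\qquad a_j\ge0,$$

where the $\mathrm{He}_\alpha$ are the orthonormal Hermite polynomials and the series converges on the diagonal. Indeed, $\Gamma_L$ is a contraction on the Hermite polynomials of each fixed degree (Janson, 1997, Chapter 4). This family contains the Mehler kernel and polynomial kernels of every degree.

**Corollary 1.** *In the setting of Theorem 1, let $\mathcal H$ be stable and let the loss $\ell(y,\cdot)$ be convex and 1-Lipschitz. Suppose that, for each $A$, the learner's risk on $X_A$ is within $\alpha_0$ of the best in $\mathcal H$. With probability at least $1-\delta$, the returned model $f$ is $\varepsilon$-fair and satisfies*

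$$\mathbb E\,\ell(Y,f(X_A))\le\mathbb E\,\ell(Y,f_0(X))+\sqrt{2\eta\,\mathbb E|\nabla f_0(\xi)|^2}+\alpha_0$$

*for every $f_0\in\mathcal H$ that depends only on $\Pi_Fx$ and lies in the Gaussian Sobolev space $W^{1,2}$.*

For a kernel ball, each call is an ordinary convex learning problem with no fairness constraint. The final model competes with the kernel models that the oracle could have trained.

## 5 Lower Bounds

In both lower bounds, $X\sim N(0,I_p)$, $S\in\{\pm1\}$, $\mathcal G=\{\{1\},\mathcal S\}$ and $Y=X_1$. The first shows that the dependence on $p$ and $\varepsilon$ in Theorem 2 is optimal, regardless of computation.

**Theorem 4.** *Let $p\ge30$ and $\varepsilon\le1/(20\pi)$. Suppose that, for every such distribution with $\dim B=1$, an algorithm returns with probability at least $1/2$ an $\varepsilon$-fair score $Z_w$ with correlation at least $\rho^\star-1/10$. Then it uses at least $p/(16000\pi^2\varepsilon^2)$ samples.*

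A *statistical query* of tolerance $\vartheta$ returns the mean of a chosen function of $(X,S,Y)$ with values in $[-1,1]$, up to an adversarial error $\vartheta$.

**Theorem 5.** *For every integer $j\ge1$ there is $\varepsilon_j>0$ such that the following holds as $p\to\infty$. There is a finite family of distributions, indexed by unit vectors $v\perp e_1$, whose minimal SDR subspace is $\operatorname{span}(e_1,v)$. In each of them, some linear score is exactly independent of $S$ and has correlation $1/\sqrt2$ with $Y$.*

*For uniformly random $v$ and suitable valid answers, any algorithm making at most $\exp(p^{1/3})$ statistical queries of tolerance $p^{-j}$ has probability $o(1)$ of completing either task below:*

1. *returning a unit vector $u$ with $|u^\top v|>1/20$;*
2. *returning an $\varepsilon_j$-fair score $Z_w$ with correlation at least $1/10$.*

So matching the oracle is tractable for every link, although in this model neither finding its subspace nor matching the best fair linear score is.

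## 6 Conclusions

The SDR complement is a useful benchmark for fair learning even when it cannot be computed. Under our assumptions, each unfair model supplies a direction to remove, and few removals are needed.

The results have limits. We take the mean and covariance of the features as known, and our representations are randomized. The subspace $B$ is linear in the given features, although the models may be nonlinear. Theorem 1 certifies the model that the learner returns, not every function of $X_A$. We do not know the optimal powers of $m$ and $\eta$ in Theorem 1, or whether it extends beyond Assumption 2.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

For $0\le\lambda\le1$, define

$$H_\lambda(x)=\mathbb E_\xi\,h(\lambda A^{1/2}x+Q^{-1}\xi).$$

This function is smooth because $Q^{-2}\succeq(\eta/2)I$. Differentiating the Gaussian density gives

$$\nabla H_\lambda=\lambda A^{1/2}Q\,\mathbb E_\xi[h\xi],\qquad \nabla^2H_\lambda=\lambda^2A^{1/2}Q\,\mathbb E_\xi[h(\xi\xi^\top-I)]\,QA^{1/2},$$

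where $h$ is evaluated at the same point as in $H_\lambda$. Comparing with (1),

$$VA^{1/2}=\int_0^1\mathbb E\Big[g(S)\big(X\,\nabla H_\lambda(X)^\top-\nabla^2H_\lambda(X)\big)\Big]\frac{d\lambda}{\lambda}.\tag{2}$$

Both $\nabla H_\lambda/\lambda$ and $\nabla^2H_\lambda/\lambda$ are uniformly bounded, so the integral converges absolutely.

Let $u\in F$ be a unit vector. By the assumptions, $u^\top X$ is standard normal and independent of $(S,X-uu^\top X)$. Integration by parts in this coordinate shows that $u^\top$ annihilates the integrand of (2). Since $A$ is invertible, $u^\top V=0$. This proves the first claim.

Comparing noise covariances gives

$$H_\lambda(x)=\mathbb EH_1\big(\lambda x+\sqrt{1-\lambda^2}\,\xi'\big).$$

Hence $H_\lambda$ satisfies the Ornstein–Uhlenbeck equation $\lambda\partial_\lambda H_\lambda=x^\top\nabla H_\lambda-\operatorname{tr}\nabla^2H_\lambda$. The trace of (2) is therefore $\mathbb E[g(S)(H_1(X)-H_0)]$, and $H_0=\mathbb Eh(\xi)$. This proves the second claim.

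Finally, $\|Q\|^2\le2/\eta$, so

$$|a^\top Mb|\le|a^\top X|\,|\xi^\top Qb|+|\xi^\top QA^{1/2}a|\,|\xi^\top Qb|+2/\eta .$$

Conditionally on $\lambda$, each product is a product of sub-Gaussian variables and has $\psi_1$-norm at most $C/\eta$. This proves the third claim. ∎

### A.2 Proof of Theorem 1

**Estimation.** Condition on the past, including the learner's latest output. The sets $G\times(-\infty,t]$ have VC dimension $O(\nu+1)$. Thus, except with probability $\delta/(2T)$, step 2 estimates all the covariances defining $\Delta$, and all subgroup probabilities, within $\varepsilon/8$.

By Proposition 1(3), Bernstein's inequality and a union bound over nets of two unit spheres, step 4 gives $\|\hat V-V\|\le\gamma$, except with probability $\delta/(2T)$. Assume these events in all rounds. Any returned model is then $\varepsilon$-fair.

**Each update doubles a determinant.** If step 2 rejects, then $|\operatorname{Cov}(1_G(S),h(X_A))|\ge5\varepsilon/8$. By Proposition 1(2),

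$$\operatorname{tr}(A^{1/2}V)=\operatorname{Cov}(1_G(S),h(X_A))+\big(\mathbb P(S\in G)-q\big)\big(\mathbb Eh(X_A)-\mathbb Eh(\xi)\big).$$

The absolute value of this trace is at least $\varepsilon/2$. Since $V$ has rank at most $m$, we obtain $\|A^{1/2}V\|\ge\varepsilon/(2m)$. Also $\gamma\le\varepsilon/(4m)$, so the vector $b$ in step 5 satisfies

$$b^\top Ab\ge\frac{\varepsilon^2}{16m^2}=\frac1\tau,\qquad|\Pi_Fb|\le\gamma,\qquad|b|\le\frac C\eta .\tag{3}$$

The update multiplies $\det A^{-1}$ by $1+\tau b^\top Ab\ge2$.

**There are fewer than $T$ updates.** Suppose that $T$ updates occur, with vectors $b_1,\dots,b_T$. The initial $A^{-1}$ is a multiple of $I$ that dominates $I$, so

$$2^T\le\det\Big(I+\tau\sum_ib_ib_i^\top\Big).$$

By Fischer's inequality, this determinant is at most the product of the determinants of its diagonal blocks on $B$ and $F$. By (3), these are at most $(1+C\tau T/\eta^2)^m$ and $\exp(\tau T\gamma^2)\le e^{1/4}$, respectively. Their product is smaller than $2^T$ when the constant in $T$ is large enough. This contradiction shows that the algorithm returns.

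**The oracle's information is retained.** By (3), the final matrix satisfies

$$\Pi_FA^{-1}\Pi_F\preceq\Big(\frac1{1-\eta/2}+\frac\eta2\Big)\Pi_F\preceq\frac{\Pi_F}{1-\eta}.$$

Thus $L=\sqrt{1-\eta}\,\Pi_FA^{-1/2}$ has norm at most one. We have

$$LX_A=\sqrt{1-\eta}\,\Pi_FX+L(I-A)^{1/2}\xi,$$

and the noise term has covariance $LL^\top-(1-\eta)\Pi_F$. Adding $(I-LL^\top)^{1/2}\xi'$ raises this covariance to $I-(1-\eta)\Pi_F$, which is the noise covariance of $X^\star$.

Summing the sample sizes over $T$ rounds gives the stated bound. ∎

### A.3 Proof of Corollary 1

The model $\Gamma_Lf_0$ belongs to $\mathcal H$. By Theorem 1 and Jensen's inequality,

$$\mathbb E\,\ell(Y,\Gamma_Lf_0(X_A))\le\mathbb E\,\ell(Y,f_0(X^\star))\le\mathbb E\,\ell(Y,f_0(X))+\mathbb E|f_0(X^\star)-f_0(X)|.$$

The vectors $\Pi_FX$ and $\Pi_FX^\star$ are standard Gaussian on $F$, with correlation $r=\sqrt{1-\eta}$. Write $f_0=\sum_jf_{0,j}$ for the decomposition by Hermite degree. Then

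$$\mathbb E|f_0(X^\star)-f_0(X)|^2=2\sum_j(1-r^j)\|f_{0,j}\|^2\le2\eta\sum_jj\|f_{0,j}\|^2=2\eta\,\mathbb E|\nabla f_0(\xi)|^2 .$$

The learner's guarantee completes the proof. ∎

### A.4 Two Lemmas for Linear Scores

Attach an independent scalar Gaussian to each observation, and write $\tilde X=(X,\xi)\in\mathbb R^{p+1}$. Let $\hat{\mathbb E}$ denote the sample mean, and put

$$\hat\beta=\hat{\mathbb E}[YX],\qquad\alpha=\sqrt{(p+\nu+\log(1/\delta))/n}.$$

**Lemma 1.** *If $\alpha\le1/C$, then with probability at least $1-\delta$ we have $|\hat\beta-\beta|\le C\alpha$, $\|\hat{\mathbb E}\tilde X\tilde X^\top\|\le C$, and*

$$\big|(\hat{\mathbb E}-\mathbb E)\big[a\,1_G(S)\,\psi(z^\top\tilde X)\big]\big|\le C\alpha\,\big(\|\psi\|_\infty+\operatorname{TV}(\psi)\big).\tag{4}$$

*The last bound holds simultaneously for all $G\in\mathcal G$, all $z\in\mathbb R^{p+1}$, all $\psi$ of finite total variation $\operatorname{TV}(\psi)$, and all multipliers $a=1$ or $a=u^\top\tilde X$ with $|u|\le1$.*

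*Proof.* The first two bounds follow from Bernstein's inequality and a net.

A function of bounded variation is a constant plus a signed mixture of indicators of half-lines. It therefore suffices to prove (4) for events $E=\{S\in G,\ \tilde X\in H\}$, where $H$ is a halfspace or the whole space. These events have VC dimension $O(p+\nu)$.

Fix a multiplier $a$, and let $s^2=\sum_ia_i^2$. We have $s^2\le Cn$ with probability at least $1-e^{-n}$. Given the data, consider

$$\sup_E\Big|\sum_i\sigma_ia_i1_E(i)\Big|$$

with independent random signs $\sigma_i$. Dudley's integral and the VC covering bound show that its mean is at most $Cs\sqrt{p+\nu}$. By bounded differences, it exceeds its mean by $s\sqrt{2x}$ with probability at most $e^{-x}$.

Symmetrization for probabilities (van der Vaart and Wellner, 1996, Lemma 2.3.7) now bounds $\sup_E|(\hat{\mathbb E}-\mathbb E)a1_E|$ by $C\sqrt{(p+\nu+x)/n}$, except with probability $8e^{-x}$, for $1\le x\le n$. Take $x=C(p+\log(1/\delta))$ and a union bound over $a=1$ and a $1/2$-net of unit vectors $u$. ∎

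**Lemma 2.** *Let $|\hat\beta|\le2$. Suppose that a routine, given $w$ in the unit ball, either accepts it or returns a vector $V$ with $|V|\le\Lambda$ and*

$$V^\top(w-u)\ge\mu>0\qquad\text{for all }u\in F\text{ with }|u|\le1 .$$

*With $O((1+\Lambda^2/\mu^2)/\varepsilon)$ calls, one can find $w$ that is either zero or accepted, with $\hat\beta^\top w\ge|\Pi_F\hat\beta|-\varepsilon/2$.*

*Proof.* For each positive multiple $c$ of $\varepsilon/2$ up to $|\hat\beta|$, let

$$D_c=\{w:|w|\le1,\ \hat\beta^\top w\ge c\}.$$

Start anywhere in $D_c$. Until the routine accepts, replace $w$ by the projection of $w-\mu V/\Lambda^2$ onto $D_c$. Stop after $\lfloor4\Lambda^2/\mu^2\rfloor+1$ calls.

If $c\le|\Pi_F\hat\beta|$, there is a point $u\in D_c\cap F$. Each update decreases $|w-u|^2$ by at least $\mu^2/\Lambda^2$. Since this quantity starts at no more than $4$, the run accepts. Return the accepted point from the highest level, or zero if there is none. ∎

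The score $Z_0=\xi$ is exactly fair. Also, once $|\hat\beta-\beta|\le\varepsilon/4$, the output of Lemma 2 satisfies

$$\beta^\top w\ge\rho^\star-\varepsilon.\tag{5}$$

It remains to construct routines that accept only fair scores.

### A.5 Proof of Theorem 2

Work on the event of Lemma 1. Let $\Phi$ be the standard normal distribution function, and define

$$\psi_t(z)=\sqrt{2\pi}\,e^{z^2/2}\,\Phi(\min(z,t))\,\big(1-\Phi(\max(z,t))\big).$$

This function solves Stein's equation

$$\psi_t'(z)-z\psi_t(z)=1\{z\le t\}-\Phi(t),\tag{6}$$

which we also use to define $\psi_t'(t)$. The functions $\psi_t$, $\psi_t'$ and $z\psi_t(z)$ are bounded by one in absolute value, and the last is increasing (Chen, Goldstein and Shao, 2011, Lemmas 2.2 and 2.3). Moreover, $\psi_t$ increases up to $t$ and then decreases. Hence $\psi_t$ and $\psi_t'$ have total variation at most $3$.

Given $w$, put $\tilde w=(w,\sqrt{1-|w|^2})$, so that $Z_w=\tilde w^\top\tilde X$. Compute the empirical unfairness $\hat\Delta$ of $Z_w$. Accept if $\hat\Delta\le\varepsilon/2$. By (4), an accepted score has $\Delta\le\varepsilon/2+C\alpha\le\varepsilon$.

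Otherwise choose $t$ and $g=\pm(1_G-\hat{\mathbb E}1_G)$ with $\hat{\mathbb E}[g(S)1\{Z_w\le t\}]=\hat\Delta$, and form

$$\tilde V=\hat{\mathbb E}\big[g(S)\big(\psi_t'(Z_w)\,\tilde w-\psi_t(Z_w)\,\tilde X\big)\big].$$

By (6) and $\hat{\mathbb E}g=0$, we have $\tilde V^\top\tilde w=\hat\Delta$. Lemma 1 and Cauchy–Schwarz give $|\tilde V|\le C$.

For any unit vector $\tilde u\in F\oplus\mathbb R$, Gaussian integration by parts gives

$$\mathbb E\big[1_G(S)\big(\psi_t'(Z_w)\,\tilde u^\top\tilde w-\psi_t(Z_w)\,\tilde u^\top\tilde X\big)\big]=0 .$$

The same holds with $G=\mathcal S$. Therefore (4) gives $|\tilde u^\top\tilde V|\le C\alpha$. In particular, the last coordinate of $\tilde V$ is at most $C\alpha$ in absolute value.

Return the first $p$ coordinates $V$. For $u\in F$ with $|u|\le1$,

$$V^\top(w-u)\ge\hat\Delta-C\alpha\ge\varepsilon/4,$$

provided the constant in $n$ is large enough. Lemma 2 and (5) finish the proof. ∎

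### A.6 Proof of Theorem 3

For $|w|\le1$ and $G\in\mathcal G$, define

$$\varphi(t)=\mathbb Ee^{itw^\top X},\qquad\varphi_G(t)=\mathbb E\big[1_G(S)e^{itw^\top X}\big],\qquad W=\varphi_G'\varphi-\varphi_G\varphi' .$$

Put $R^2=(2/\eta)\log(1/\varepsilon)>1$. We will return $w'=w/\sqrt{1+\eta}$. The score $Z_{w'}$ is a multiple of $w^\top X$ plus independent Gaussian noise of variance at least $\eta$.

**Step 1: small $W$ implies fairness.** We claim that there is $\omega=\varepsilon^{C/\eta}$ such that $Z_{w'}$ is $\varepsilon$-fair whenever $|W|\le\omega$ on $[-R,R]$ for all $G$.

By sub-Gaussianity, $\varphi$, $\varphi_G$ and $W$ are entire and bounded by $e^{CR^2}$ on $|t|\le20R$. Apply the two-constants theorem to the disc $|t|<4R$ slit along $[-R,R]$. For an absolute constant $\theta>0$, it gives

$$|W(t)|\le\omega^\theta e^{CR^2}\qquad(|t|\le2R).$$

We next use the minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11). If $\varphi(0)=1$ and $|\varphi|\le e^N$ on $|t|\le4eR$, it gives $|\varphi|\ge e^{-CN}$ on $|t|\le2R$, outside discs whose radii sum to at most $R/4$. Some circle $|t|=r$ with $R\le r\le2R$ avoids those discs. On that circle, $|\varphi|\ge e^{-CR^2}$.

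Since $(\varphi_G/\varphi)'=W/\varphi^2$, integration along the circle gives a constant $c$ such that

$$|\varphi_G-c\varphi|\le\omega^\theta e^{CR^2}$$

there. The maximum principle extends this bound to the interior. Evaluating at zero gives the same bound for $|\mathbb P(S\in G)-c|$. Thus $D=\varphi_G-\mathbb P(S\in G)\varphi$ satisfies

$$|D(t)|\le\omega^\theta e^{CR^2}\le\varepsilon\qquad(|t|\le R)$$

for a suitable $\omega=\varepsilon^{C/\eta}$.

Since $D(0)=0$, Schwarz's lemma gives $|D(t)|\le\varepsilon|t|/R$ on this disc. On the real line, $|D|\le1$. Fourier inversion now bounds each covariance in the definition of $\Delta(Z_{w'})$ by

$$\frac1{2\pi}\int_{\mathbb R}\frac{|D(t)|}{|t|}e^{-\eta t^2/2}\,dt\le\frac\varepsilon\pi+\frac{e^{-\eta R^2/2}}{\pi\eta R^2}\le\varepsilon .$$

**Step 2: large $W$ gives a separating vector.** For real $t$, write $e_t=e^{itw^\top X}$ and

$$V_{G,t}=\mathbb E[1_G(S)e_tX]\,\mathbb E[e_t]-\mathbb E[1_G(S)e_t]\,\mathbb E[e_tX]\in\mathbb C^p .$$

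Then $i\,w^\top V_{G,t}=W(t)$. For $u\in F$, Assumption 1 shows that the two terms of $u^\top V_{G,t}$ both equal

$$\mathbb E\big[1_G(S)e^{itw^\top\Pi_BX}\big]\;\mathbb E\big[e^{itw^\top\Pi_BX}\big]\;\mathbb E\big[e^{itw^\top\Pi_FX}u^\top X\big]\;\mathbb E\big[e^{itw^\top\Pi_FX}\big].$$

Hence $u^\top V_{G,t}=0$.

Let $\hat V_{G,t}$ be the empirical version. For $|t|\le R$, truncate $\cos(tz)$ and $\sin(tz)$ to $|z|\le s$, where $s\ge1$. The truncated functions have total variation $O(Rs)$, so (4) bounds their estimation errors by $CRs\alpha$. By Cauchy–Schwarz and Chebyshev's inequality, the discarded parts contribute at most $C/s$, both in the population and in the sample. Taking $s=(R\alpha)^{-1/2}$ gives, uniformly in $w$, $G$ and $|t|\le R$,

$$|\hat V_{G,t}-V_{G,t}|\le C\sqrt{R\alpha}\le\omega/16$$

for the stated sample size.

Scan a grid of spacing $\omega/8$ in $[-R,R]$. Accept if $|w^\top\hat V_{G,t}|\le\omega/2$ at every grid point and for every $G$. On the real line, $|W'|=|\varphi_G''\varphi-\varphi_G\varphi''|\le2$. Acceptance therefore implies $|W|\le\omega$ on $[-R,R]$, and Step 1 applies.

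Otherwise, multiply a violating $\hat V_{G,t}$ by a unit complex number to make $w^\top\hat V_{G,t}$ positive, and return its real part. This vector satisfies Lemma 2 with $\Lambda=C$ and $\mu=\omega/4$. Finally, (5) gives $\beta^\top w'\ge\beta^\top w-\eta/2\ge\rho^\star-\varepsilon-\eta$. ∎

### A.7 Proof of Theorem 4

Draw $u$ uniformly from the unit sphere of $e_1^\perp$. Set $v=(e_1+u)/\sqrt2$ and $a=20\pi\varepsilon$, and let

$$\mathbb E[S\mid X]=a\operatorname{sign}(v^\top X).$$

Then $B=\operatorname{span}(v)$ and $\rho^\star=1/\sqrt2$. Using the threshold zero,

$$\Delta(Z_w)\ge\frac a{2\pi}\,|\arcsin(w^\top v)|\ge10\varepsilon\,|w^\top v| .$$

A successful output thus has $|w^\top v|\le0.1$ and $w_1\ge0.6$. These imply $w^\top u\le-0.45$.

Compare this experiment with one in which $S$ is an independent fair sign. There $w$ is independent of $u$, so the event $w^\top u\le-0.45$ has probability at most $e^{-(p-1)/10}$, by the spherical cap bound. The Kullback–Leibler divergence of the first experiment from the second is at most $na^2$. Data processing for this event gives

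$$na^2\ge\frac12\cdot\frac{p-1}{10}-\log2\ge\frac p{40}. \qquad∎$$

### A.8 Proof of Theorem 5

**Construction.** Put $k=8j+1$, and let $\phi_s$ be the $N(0,s)$ density. Define

$$g(x)=c\,\frac{\phi_{1/2}^{(k)}(x)}{\phi_1(x)},\qquad r(x,y)=c\,\frac{\phi_{3/4}(x)\,\phi_{3/4}^{(k)}(y)}{\phi_1(x)\,\phi_1(y)} .$$

Both ratios are bounded, so we can choose $c=c(k)>0$ with $|g|,|r|\le1/2$. For a unit vector $v\perp e_1$, put $r_v=r(X_1,v^\top X)$, and let $P_v$ be the distribution with

$$\mathbb E[S\mid X]=g(X_1)-r_v .$$

The function $g(x)-r(x,y)$ is nonconstant in $y$ and tends to zero along every line on which $x$ varies. It is therefore invariant in no direction of the plane, and the minimal SDR subspace is $\operatorname{span}(e_1,v)$. Also, $\mathbb ES=0$.

For $|w|\le1$, write $a=w_1$ and $b=w^\top v$. Taking Fourier transforms shows that the signed measure $\mathbb E[S;\,Z_w\in dz]$ has density

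$$c\Big(a^k\,\phi^{(k)}_{1-a^2/2}(z)-b^k\,\phi^{(k)}_{1-(a^2+b^2)/4}(z)\Big).\tag{7}$$

This vanishes for $a=b=1/\sqrt2$, which gives the exactly fair score.

Both variances in (7) lie in $[1/2,1]$. Put $m_k=\|\phi_1^{(k-1)}\|_\infty$, so that $\|\phi_s^{(k-1)}\|_\infty=s^{-k/2}m_k$. Integrating (7) gives

$$\Delta(Z_w)\ge\tfrac12cm_k\big(|a|^k-2^{k/2}|b|^k\big).$$

Set $\varepsilon_j=\tfrac14cm_k10^{-k}(1-2^{-k/2})$. An $\varepsilon_j$-fair score with $a\ge1/10$ must have $|b|>1/20$. Both tasks therefore require a vector in the unit ball whose inner product with $v$ exceeds $1/20$ in absolute value.

**Hiding $v$.** Random selection gives a set of $N=\lfloor e^{c_0\sqrt p}\rfloor$ unit vectors in $e_1^\perp$ with pairwise inner products at most $p^{-1/4}$ in absolute value. Here $c_0>0$ is an absolute constant. The function $r(x,\cdot)$ is orthogonal to polynomials of degree below $k$. Its Hermite expansion thus gives, for distinct members of the set,

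$$|\mathbb Er_vr_{v'}|\le|v^\top v'|^k\le p^{-k/4}.$$

We use the following counting fact. Suppose that $J$ vectors of norm at most one have pairwise inner products at most $\rho$ in absolute value. Suppose also that each has inner product exceeding $\vartheta$ in absolute value with a fixed vector of norm at most one. Summing them with suitable signs gives $J^2\vartheta^2\le J+J^2\rho$. Hence $J\le2/\vartheta^2$ whenever $\vartheta^2\ge2\rho$.

Let $P_0$ be the distribution with $\mathbb E[S\mid X]=g(X_1)$. Since $Y=X_1$, a query is a function $q(X,S)$, and

$$\mathbb E_{P_v}q-\mathbb E_{P_0}q=-\mathbb E\Big[r_v\,\frac{q(X,1)-q(X,-1)}2\Big].$$

For large $p$, the counting fact shows that this difference exceeds $p^{-j}$ in absolute value for at most $2p^{2j}$ choices of $v$.

Answer each query with its mean under $P_0$ whenever that answer is valid. Fix the algorithm's random choices. For all but $2p^{2j}\exp(p^{1/3})$ choices of $v$, the transcript and output are the same as under $P_0$. By the counting fact again, that output has absolute inner product above $1/20$ with at most $800$ members of the set. The success probability is therefore at most

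$$\frac{2p^{2j}\exp(p^{1/3})+800}{N}=o(1).$$

Averaging over the algorithm's randomness completes the proof. ∎
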